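# Gamma ranking with an unknown distribution of latent means: when clustering escapes the deconvolution rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gamma ranking clusters genes by the pattern of ties and inequalities among their latent means, which are drawn from a conjugate distribution. Here the distribution $F$ of the log means is left unknown, so that fitting the model involves a deconvolution. Observations are gamma distributed, the number of groups is fixed, and $F$ is nonatomic with an exponential moment. The mixing proportions are required to satisfy a rank condition, which holds for almost all weights on any set of patterns. With $G$ genes, maximum likelihood then recovers the proportions and the posterior pattern probabilities at a polynomial rate. The rate is $G^{-1/2+o(1)}$ if $F$ has unbounded support, and $G^{-1/2}$ up to a power of $\log G$ near the conjugate distribution. Three minimax lower bounds are proved near the conjugate distribution. The distribution $F$ itself admits no better than a logarithmic rate. So do the posterior probabilities when some genes are nonnull and all orderings of each partition are equally likely, a case that violates the rank condition. Finally, the logarithmic factor in the upper bound cannot in general be removed.

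*Key words:* deconvolution, empirical Bayes, gamma ranking, order statistics, semiparametric mixture.

## 1. Introduction

An expression study of several cellular states asks, for each gene, which states share a mean and how the distinct means are ordered. One gene supplies few measurements, so empirical Bayes methods pool information from thousands of genes in a mixture model. Kendziorski et al. (2003) mix over patterns of equality. The gamma-ranking method of Newton and Chung (2010) mixes over patterns of equality and order, and assigns genes to clusters by their posterior probabilities.

These probabilities depend on the distribution of the latent means. Newton and Chung use a conjugate form that makes the integrals tractable, and they list robustness and sampling properties among the unresolved issues. For two groups, Newton et al. (2004) had proposed estimating this distribution nonparametrically. I know of no convergence rates for that proposal or for its multi-group version.

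Existing theory gives reason for pessimism. On the log scale gamma noise is supersmooth, and recovering a latent distribution through such noise has logarithmic minimax rates [Carroll and Hall (1988), Fan (1991)]. Some posterior means avoid the difficulty, because they can be written in terms of the observable density [Efron (2011)]. Ties and signs are harder. Logarithmic rates arise for the proportion of nonnull effects [Cai and Jin (2010)], and nonparametric inference on the local false sign rate of Stephens (2017) can be very imprecise [Ignatiadis and Wager (2022)]. Parametric rates are available for certain mixtures of product distributions [Hall and Zhou (2003)], but an ordering constraint destroys the product form.

This paper shows that the ordered-means model nevertheless escapes the logarithmic rate, under a rank condition on the mixing proportions. All components are built from the order statistics of one distribution (Section 2). As a result they can be extracted from the mixture by a formula that does not involve that distribution (Section 3). The proportions are also stably determined (Section 4). If the log means have a nonatomic law with unbounded support and an exponential moment, maximum likelihood estimates the clustering probabilities at nearly the parametric rate (Section 5). Lower bounds show that this is not achieved by learning the latent distribution, and that the rank condition cannot simply be dropped (Section 6).

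## 2. Structured components with arbitrary latent means

Fix $p\ge2$ groups and write $[p]=\{1,\dots,p\}$. An *ordered structure* is a surjection $\eta:[p]\to[K_\eta]$, where $\eta(j)$ is the level of group $j$. For example, $(13)(2)$ puts groups 1 and 3 at level 1 and group 2 at level 2. The *cell* of $\eta$ is the set of $\theta\in\mathbb R^p$ for which $\theta_i<\theta_j$ exactly when $\eta(i)<\eta(j)$. The cells partition $\mathbb R^p$.

A gene has structure $\eta$ with probability $\pi_\eta$. Given $\eta$, draw $K_\eta$ independent values from $F$, and let the log mean $\theta_j$ be the $\eta(j)$th smallest. Write $M_\eta$ for the law of $\theta$ given $\eta$, and $M=\sum_\eta\pi_\eta M_\eta$. Newton and Chung's model is the *conjugate* case, in which $e^{-T}\sim\mathrm{Gamma}(\alpha_0,\alpha_0\nu_0)$ for $T\sim F$.

Group $j$ has $n_j\ge1$ measurements. Given $\theta$, these are independent gamma variables with shape $\alpha>0$ and mean $e^{\theta_j}$. Except in Section 5, $\alpha$ is known. The log group averages are then sufficient, and
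$$Y_j=\theta_j+\epsilon_j,\qquad e^{\epsilon_j}\sim\mathrm{Gamma}(\alpha_j,\alpha_j),\qquad \alpha_j=n_j\alpha,$$
with independent errors. The design may be unbalanced and the shapes need not be integers. Let $f_\eta$ be the density of $Y$ given $\eta$. Then
$$f=\sum_\eta\pi_\eta f_\eta,\qquad P(\eta\mid y)=\pi_\eta f_\eta(y)/f(y).$$

To keep the number $3.14159\ldots$ apart from the proportions, write it as $\varpi$. By Stirling's formula, the characteristic function of $\epsilon_j$ satisfies
$$|\phi_j(\omega)|=\frac{|\Gamma(\alpha_j+i\omega)|}{\Gamma(\alpha_j)}\asymp(1+|\omega|)^{\alpha_j-1/2}e^{-\varpi|\omega|/2}.\tag{1}$$
It has no zeros, so $f$ determines $M$. If $F$ is nonatomic, $\pi_\eta$ is the mass that $M$ puts on the cell of $\eta$. Identifiability is therefore simple, and the issue is stability.

## 3. Extracting components from the mixture

Let $K=K(\pi)$ be the largest $K_\eta$ with $\pi_\eta>0$. Let $T_1\le\dots\le T_K$ be the order statistics of $K$ draws from $F$, and let $O$ be their joint law. A random subset of these values is an ordered sample of smaller size. Hence a gene can be generated as
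$$\theta_j=T_{A(j)},\qquad A=\iota\circ\eta,$$
where $\eta\sim\pi$ and $\iota:[K_\eta]\to[K]$ is a uniformly chosen increasing injection. The random map $A$ is independent of $T$, and its law does not involve $F$.

For a map $a:[m]\to[k]$ and a measure $\nu$ on $\mathbb R^k$, let $a^*\nu$ be the image of $\nu$ under $t\mapsto(t_{a(1)},\dots,t_{a(m)})$. This operation permutes, repeats and deletes coordinates. Define the $p^K\times K^K$ matrix
$$Q_\pi(s,b)=P(A\circ s=b),\qquad s:[K]\to[p],\quad b:[K]\to[K].$$
Then $s^*M=\sum_bQ_\pi(s,b)\,b^*O$. Call $\pi$ **regular** if $Q_\pi$ has full column rank.

If $\pi$ is regular, some combination of the rows of $Q_\pi$ is the indicator of the identity map. The same combination of the measures $s^*M$ equals $O$. Each $M_\eta$ with $K_\eta\le K$ is in turn an average of the measures $(\iota\circ\eta)^*O$.

Regularity is the usual case. Fix the support of $\pi$ and a member $\eta$ with $K_\eta=K$. For every $b$ choose $s$ with $\eta\circ s=b$. These rows form a square submatrix of $Q_\pi$, which is the identity when $\pi_\eta=1$. Its determinant is thus a nonzero polynomial in the weights. This proves the first result.

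**Theorem 1.** *Among the vectors $\pi$ with any prescribed support, all but a proper algebraic subset are regular. If $\pi$ is regular, there are coefficients depending only on $\pi$ such that, for every $F$ and every $\eta$ with $K_\eta\le K(\pi)$,*
$$O=\sum_{s:[K]\to[p]}u_s\,s^*M,\qquad M_\eta=\sum_{a:[p]\to[p]}u_{\eta,a}\,a^*M.\tag{2}$$

For two groups, write $\pi_+=\pi_{(1)(2)}$ and $\pi_-=\pi_{(2)(1)}$. When $K=2$, the determinant of $Q_\pi$ is $(\pi_++\pi_-)(\pi_+-\pi_-)^2$. Regularity then says that up-regulation and down-regulation are not exactly equally frequent. In a balanced design without null genes, (2) gives
$$f_{(1)(2)}(y_1,y_2)=\frac{\pi_+f(y_1,y_2)-\pi_-f(y_2,y_1)}{\pi_+-\pi_-}.$$

With ties or unequal replication, transferring (2) to the observations requires removing the noise and restoring it in other coordinates. The gamma model makes this inexpensive. The exponent in (1) is the same for every shape and is subadditive in $\omega$, so the resulting Fourier multipliers grow only polynomially.

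## 4. Stable identifiability

Formula (2) requires $\pi$. It remains to exclude a wrong $\pi'$ which, paired with some irregular $F'$, nearly reproduces $f$.

Fix a nonatomic distribution $F_0$. Let $\mathcal N(F_0)$ be the set of distributions satisfying $F_0/2\le F\le2F_0$ as measures. This class imposes no smoothness and serves only to express uniformity. Let $\Pi$ be a compact set of regular vectors sharing one value of $K(\pi)$. The rates depend on the spread of $F_0$ as follows.

| Case | Condition on $F_0$ | $r(\varepsilon)$ |
|---|---|---|
| (a) | none beyond being nonatomic | $\varepsilon^\gamma$ for some $\gamma>0$ |
| (b) | unbounded support | $\varepsilon^\gamma$ for every $\gamma\in(0,1)$ |
| (c) | $F_0([t,t+1])\ge e^{-C\lvert t\rvert}$ for all large $t$, or for all large $-t$ | $\varepsilon\{\log(1/\varepsilon)\}^{C'}$ for some $C'$ |

The conjugate distribution falls under (c).

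**Theorem 2.** *Let $\pi\in\Pi$ and $F\in\mathcal N(F_0)$. Let $\pi'$ and $F'$ be arbitrary. If $\|f-f'\|_1\le\varepsilon\le1/4$, then*
$$\|\pi-\pi'\|_1+\sup_y\sum_\eta|\pi_\eta f_\eta(y)-\pi'_\eta f'_\eta(y)|\le C\,r(\varepsilon).$$
*The constant depends only on the design, $\alpha$, $\Pi$, $F_0$ and the exponent in $r$.*

The competitor $F'$ may be discrete, and $\pi'$ may use structures that are absent from $\pi$.

The proof (Appendix A) applies the competitor's inversion formula to the true mixture. The result lies in a finite-dimensional space determined by $F$, and it must be close to a law of order statistics. Such a law is carried by increasing vectors, and its symmetrization is a product. These two properties force the result to be close to $O$. The first is checked with analytic test functions that decay doubly exponentially. Their placement at widely separated points is related to identification at infinity in econometrics [Chamberlain (1986)].

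## 5. Consequences for data analysis

### 5.1. Estimation

Suppose that $G$ genes are sampled independently. Let $(\hat\pi,\hat F)$ maximize the log likelihood, to within 1, over all proportions and all distributions on the line. No penalty or bandwidth is used, and neither $\Pi$ nor $F_0$ is known to the estimator. Measure the error of the fitted posterior probabilities by
$$e(y)=\sum_\eta|\hat P(\eta\mid y)-P(\eta\mid y)|,\qquad L=\int e(y)f(y)\,dy,\qquad L_G=\frac1G\sum_{g=1}^Ge(Y_g).$$
Here $Y_g$ is the vector for gene $g$. The loss $L$ refers to a new gene and $L_G$ to the genes in hand.

**Theorem 3.** *Suppose that $F_0$ is nonatomic and $\int e^{s|t|}\,dF_0(t)<\infty$ for some $s>0$. Uniformly over $\pi\in\Pi$ and $F\in\mathcal N(F_0)$,*
$$\|\hat\pi-\pi\|_1+L+L_G=\begin{cases}O_P(G^{-\gamma})\text{ for some }\gamma>0&\text{in case (a)},\\ O_P(G^{-\gamma})\text{ for every }\gamma<1/2&\text{in case (b)},\\ O_P\{G^{-1/2}(\log G)^C\}\text{ for some }C&\text{in case (c)}.\end{cases}$$
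*If some $n_j\ge2$, the same holds when $\alpha$ is unknown in a given compact subinterval of $(0,\infty)$ and is included in the maximization of the full-data likelihood.*

The proof is in Appendix B. On the original scale, the moment condition asks only that the latent mean have a finite moment of some positive order and of some negative order.

### 5.2. Cluster assignment

Given all the data, gene $g$ has structure $\eta$ with probability $P(\eta\mid Y_g)$. Suppose that each gene is assigned to its most probable fitted structure. The conditional expected fraction of errors then exceeds that of the rule knowing $\pi$ and $F$ by at most $L_G$.

Alternatively, assign a gene only when some fitted probability reaches a threshold $c>1/2$. If $N$ genes are assigned, the conditional expected number of errors is at most $(1-c)N+GL_G$. Under the conditions of Theorem 3, the nominal bound on the error rate is therefore valid up to the displayed rate whenever $N/G$ stays away from zero.

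## 6. Limits on accuracy

Call $\pi$ *order-blind* if $\pi_\eta$ depends only on the partition of the groups induced by $\eta$. The uniform distribution on the catalog of structures is an example.

**Theorem 4.** *Let $F_0$ be conjugate and let $\alpha$ be known. In each of the following settings there is $c>0$ such that the inequality holds for all large $G$ and all estimators.*

*(i) For any $\pi$, even if it is known,*
$$\sup_{F\in\mathcal N(F_0)}P\Big\{\sup_t|\hat F(t)-F(t)|\ge c/\log G\Big\}\ge1/3.$$

*(ii) For any order-blind $\pi$ with $K(\pi)\ge2$, even if it is known,*
$$\sup_{F\in\mathcal N(F_0)}P\{L\ge c/(\log G)^2\}\ge1/3.$$

*(iii) Split the groups into two nonempty blocks, and consider vectors $\pi$ carried by the null structure and the two orders of these blocks. Within this family, let $\Pi$ be a neighborhood of a vector giving the two orders positive, unequal weights. Then*
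$$\sup_{\pi\in\Pi,\;F\in\mathcal N(F_0)}P\{\|\hat\pi-\pi\|_1\ge G^{-1/2}(\log G)^c\}\ge1/3.$$

By part (i), the fast rate in Theorem 3 holds on a class where $F$ cannot be learned at any polynomial rate. Part (ii) completes a dichotomy for two groups near the conjugate distribution. Posterior probabilities are estimable at a nearly parametric rate if $\pi_+\ne\pi_-$, and at no polynomial rate if $\pi_+=\pi_->0$. In part (iii), a small compact neighborhood consists of regular vectors. The minimax rate there lies between $G^{-1/2}(\log G)^c$ and $G^{-1/2}(\log G)^C$.

The proofs (Appendix C) multiply the conjugate density by rapidly oscillating factors. These are almost invisible in ordinary integrals, but they leave a second-order trace in ordered integrals. The same effect is known for differential equations with oscillating inputs [Kurzweil and Jarník (1987)]. In part (iii), several frequencies are combined so that their trace imitates a change in $\pi$.

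## 7. Concluding remarks

Under the conditions of Theorem 3, with unbounded support, conjugacy can be abandoned without changing the exponent of the parametric rate. The argument rests on two assumptions that remain: one distribution of means serves all structures, and the noise obeys (1).

Several questions are left open. The number of groups is fixed here, and the constants and powers of $\log G$ in the proof grow quickly with it. The best exponent for compactly supported $F$ is not determined. For $p\ge3$, vectors that are neither regular nor order-blind are not classified. Normal and Poisson observations are not covered. Finally, Theorem 3 concerns a near-global maximizer of a likelihood that need not be concave in $(\pi,F)$, and no algorithmic guarantee is claimed.

## Appendix A: Proof of Theorem 2

Constants $c,C$ may change between occurrences. For a signed measure $\nu$, write $|\nu|$ for its total variation norm and $\nu(\Psi)=\int\Psi\,d\nu$.

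### A.1. A norm adapted to the noise

Put $w(\omega)=(1+|\omega|)e^{\varpi|\omega|/2}$. For a signed measure on $\mathbb R^k$ with Fourier transform $\hat\nu$, define
$$\|\nu\|_w=\sup_{\omega\in\mathbb R^k}\frac{|\hat\nu(\omega)|}{\prod_jw(\omega_j)}.$$
The transform of $a^*\nu$ at $\omega$ equals that of $\nu$ at the vector with coordinates $\sum_{j:a(j)=i}\omega_j$. Since $w\ge1$, $w(0)=1$ and $w(x+y)\le w(x)w(y)$,
$$\|a^*\nu\|_w\le\|\nu\|_w\le|\nu|,\qquad\|\nu\otimes\nu'\|_w\le\|\nu\|_w\|\nu'\|_w.\tag{3}$$
By (1), $c\le w(\omega)|\phi_j(\omega)|\le C(1+|\omega|)^C$. The lower bound gives
$$\|M-M'\|_w\le C\|f-f'\|_1.\tag{4}$$

Conversely, let $\kappa$ be the joint noise density, and suppose that $|\nu|\le2$ and $\|\nu\|_w\le\delta\le1/4$. Split the Fourier inversion integral at $\max_j|\omega_j|=\log(1/\delta)$. Use the upper bound on $w|\phi_j|$ inside, and use (1) and $|\hat\nu|\le2$ outside. This gives
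$$\sup_y|(\nu*\kappa)(y)|\le C\delta\{\log(1/\delta)\}^C.\tag{5}$$

### A.2. A finite-dimensional space

For $k\le p$, let $\mathcal V_k(F)$ consist of the measures $\nu=\sum_\eta\nu_\eta$ on $\mathbb R^k$, where $\eta$ runs over structures on $[k]$ and, with $n=K_\eta$,
$$\nu_\eta=\eta^*\big[h_\eta\{F(t_1),\dots,F(t_n)\}\,1(t_1<\dots<t_n)\,F^{\otimes n}(dt)\big].$$
Each $h_\eta$ is a polynomial of degree less than $p$ in each variable. The usual density of a subset of order statistics shows that $b^*O\in\mathcal V_k(F)$ for every $b:[k]\to[K]$.

The measure $\nu_\eta$ is carried by the cell of $\eta$. Since $F$ is nonatomic,
$$|\nu|=\sum_\eta\int_{0<u_1<\dots<u_n<1}|h_\eta(u)|\,du.$$
This is a norm on the polynomial coefficients, and it does not depend on $F$.

**Lemma 1.** *For $F\in\mathcal N(F_0)$ and $\nu\in\mathcal V_k(F)$, one has $|\nu|\le C\|\nu\|_w$.*

*Proof.* Otherwise there are $F_i$ and $\nu_i\in\mathcal V_k(F_i)$ with $|\nu_i|=1$ and $\|\nu_i\|_w\to0$. The class $\mathcal N(F_0)$ is weakly compact and its members are nonatomic. Along a subsequence, $F_i\to F$ and the coefficients converge to those of some $\nu\in\mathcal V_k(F)$ with $|\nu|=1$. The quantile functions converge almost everywhere, so $\hat\nu_i\to\hat\nu$ pointwise. Thus $\hat\nu=0$, a contradiction. ∎

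### A.3. Separating cells

For $\lambda\ge1$, let
$$\psi(t)=\exp[-\lambda\{\cosh(t/2)-1\}].$$
On the strip $|\operatorname{Im}t|\le2$ one has $|\psi(t)|\le e^\lambda\exp\{-\frac12\cosh(\operatorname{Re}t/2)\}$. Shifting the contour gives $|\hat\psi(\omega)|\le Ce^\lambda e^{-2|\omega|}$. As $2>\varpi/2$, it follows that $\int|\hat\psi|w\le Ce^\lambda$. Consequently, if $\Psi$ is a product of translates of $\psi$, one in each of at most $p$ coordinates, then
$$|\nu(\Psi)|\le Ce^{p\lambda}\|\nu\|_w.\tag{6}$$

A *configuration* consists of $\lambda\ge1$, $R>0$ and points $\tau_1<\dots<\tau_{2p^2}$ spaced at least $2R$ apart. Put $\psi_l=\psi(\cdot-\tau_l)$, $J_l=(\tau_l-R,\tau_l+R)$ and
$$m=\tfrac12\min_l\int_{J_l}\psi_l^p\,dF_0.$$
Taking the infimum over configurations with $m>0$, define
$$\rho(\varepsilon)=\inf\;m^{-p^4}\{e^{p\lambda}\varepsilon+\psi(R)\}.$$
This function is nondecreasing, $\rho(\varepsilon)\ge\varepsilon$, and $\rho(C\varepsilon)\le C\rho(\varepsilon)$ for $C\ge1$.

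**Lemma 2.** *For small $\varepsilon$, $\rho(\varepsilon)\le Cr(\varepsilon)$, with $r$ of the form given in case (a), (b) or (c).*

*Proof.* Fix the $\tau_l$ in the support of $F_0$, fix an admissible $R$, and put $h=\cosh(R/2)-1$. Integration over small neighborhoods of the $\tau_l$ shows that $m\ge e^{-o(\lambda)}$ as $\lambda\to\infty$. The choice $\lambda=\log(1/\varepsilon)/(p+h)$ gives
$$\rho(\varepsilon)\le\varepsilon^{h/(p+h)-o(1)}.$$
This proves (a). With unbounded support, $R$ and hence $h$ can be taken arbitrarily large, which proves (b).

For (c), take $\lambda=1$ and $R=2\log\{4\log(1/\varepsilon)\}$, so that $\psi(R)\le\varepsilon$. Place the points at the first $2p^2$ multiples of $2R$ in the relevant tail. Then $m\ge ce^{-CR}$, a negative power of $\log(1/\varepsilon)$. ∎

Say that $\eta'$ *refines* $\eta$ if $\eta(i)<\eta(j)$ implies $\eta'(i)<\eta'(j)$. A proper refinement has more levels. Given a configuration, a structure $\eta$ with $n$ levels and indices $l_1<\dots<l_n$, define
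$$\Psi(\theta)=\prod_j\psi_{l_{\eta(j)}}(\theta_j),\qquad\Psi^\circ(\theta)=\Psi(\theta)\prod_j1(\theta_j\in J_{l_{\eta(j)}}).\tag{7}$$
Then $0\le\Psi-\Psi^\circ\le\psi(R)$, and $\Psi^\circ$ vanishes outside the cells of refinements of $\eta$.

**Lemma 3.** *Let $\mathcal H$ be a set of structures on $[k]$ that is closed under refinement. Let $\nu\in\mathcal V_k(F)$ have $|\nu|\le C$, and let $\nu'$ be any probability measure with no mass on the cells of $\mathcal H$. If $\|\nu-\nu'\|_w\le\varepsilon$, then $\sum_{\eta\in\mathcal H}|\nu_\eta|\le C\rho(\varepsilon)$.*

*Proof.* Fix a configuration and put $E=e^{p\lambda}\varepsilon+\psi(R)$. Let $\eta\in\mathcal H$ have $n$ levels. Since $\nu'(\Psi^\circ)=0$, (6) gives
$$|\nu_\eta(\Psi^\circ)|\le CE+\sum_{\eta'\text{ properly refines }\eta}|\nu_{\eta'}|.\tag{8}$$
Let $\sigma_{i,l}$ be the image of $\psi_l^{|\eta^{-1}(i)|}1_{J_l}\,dF$ under the distribution function $F$. Its mass lies in $[m,1]$, and
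$$\nu_\eta(\Psi^\circ)=\int h_\eta(u_1,\dots,u_n)\prod_{i=1}^n\sigma_{i,l_i}(du_i).$$

Let $l_i$ range over the $p$ even integers in $(2p(i-1),2pi]$. For fixed $i$, the supports of these $p$ measures are at least $m$ apart, because the intervening odd intervals have $F$-mass at least $m$. The Vandermonde identity gives
$$\det\Big[\int u^d\,\sigma_{i,l}(du)\Big]_{0\le d<p,\;l}=\int\prod_{l<l'}(u_{l'}-u_l)\prod_l\sigma_{i,l}(du_l)\ge m^{p^2}.$$
The entries of this matrix lie in $[0,1]$, so those of its inverse are at most $Cm^{-p^2}$ in absolute value. Inverting in each of the $n$ variables bounds the coefficients of $h_\eta$. Therefore
$$|\nu_\eta|\le Cm^{-p^3}\max_{l_1,\dots,l_n}|\nu_\eta(\Psi^\circ)|.$$
Combine this with (8) and induct downward on $n$. After at most $p$ steps, $|\nu_\eta|\le Cm^{-p^4}E$ for all $\eta\in\mathcal H$. Now take the infimum over configurations. ∎

### A.4. Completion of the proof

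The left side in Theorem 2 is bounded, so $\varepsilon$ may be assumed small. Put $\delta_1=\rho(\varepsilon)$ and $\delta_2=\rho(\delta_1)$. By (4), $\|M-M'\|_w\le C\varepsilon$.

*Step 1: $\pi'$ has little mass on structures with more than $K$ levels.* Fix a configuration and put $E=e^{p\lambda}\varepsilon+\psi(R)$. The vector $\theta$ is made from at most $p$ independent draws, and $0\le\psi_l\le1$. Hence
$$M(\psi_l^{\otimes p})\ge m^p,\qquad M'(\psi_l^{\otimes p})\le p\int\psi_l^p\,dF'.$$
If $E\le cm^p$ with $c$ small, (6) therefore yields $\int_{J_l}\psi_l^p\,dF'\ge m^p/(2p)$ for every $l$.

Let $K_\eta>K$, and take $\Psi^\circ$ from (7). Then $M(\Psi^\circ)=0$, while $M'(\Psi^\circ)\ge\pi'_\eta\{m^p/(2p)\}^p$. Thus $\pi'_\eta\le Cm^{-p^2}E$. This last inequality is trivial if $E>cm^p$. Taking the infimum gives
$$\sum_{K_\eta>K}\pi'_\eta\le C\delta_1.$$
Let $\pi''$ be $\pi'$ conditioned on $K_\eta\le K$, and let $M''=\sum_\eta\pi''_\eta M'_\eta$. Then $\|\pi'-\pi''\|_1+\|M-M''\|_w\le C\delta_1$.

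*Step 2: $\pi'-\pi\to0$ uniformly as $\varepsilon\to0$.* Take any sequence of parameter pairs with $\varepsilon\to0$. Along a subsequence, $(\pi,F)\to(\pi^\circ,F^\circ)\in\Pi\times\mathcal N(F_0)$ and $\pi'\to\pi^\dagger$. By Lévy's continuity theorem, $M'$ converges weakly to the mixture $M^\circ$ with parameters $(\pi^\circ,F^\circ)$.

The distributions $F'$ are tight, since $M'(|\theta_1|>t)\ge F'([-t,t]^c)^p$. A subsequential limit $F^\dagger$, together with $\pi^\dagger$, also generates $M^\circ$. An atom of $F^\dagger$ would produce an atom of $M^\circ$, so $F^\dagger$ is nonatomic. Comparing the masses of cells gives $\pi^\dagger=\pi^\circ$, as required.

Form $Q_{\pi''}$ with the same $K$ as $Q_\pi$. By continuity and compactness of $\Pi$, its smallest singular value is bounded below for small $\varepsilon$. Let $O'$ be the law of $K$ order statistics from $F'$. The derivation of (2) then gives
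$$O'=\sum_su_s\,s^*M'',\qquad\sum_s|u_s|\le C.$$
Comparing total masses shows that $\sum_su_s=1$.

*Step 3: $O'$ is close to $O$.* Define $\nu=\sum_su_s\,s^*M$. It has total mass one and $|\nu|\le C$. It is a linear combination of the measures $b^*O$, so it lies in $\mathcal V_K(F)$. By (3),
$$\|\nu-O'\|_w\le C\delta_1.\tag{9}$$

Let $D=\{t_1<\dots<t_K\}$. The structures whose cells lie outside the closure $\bar D$ are closed under refinement, and $O'$ is carried by $\bar D$. By Lemma 3, the variation of $\nu$ outside $\bar D$ is at most $C\delta_2$. If $S\nu$ denotes the image of $\nu$ under sorting, it follows that
$$|\nu-S\nu|\le C\delta_2.\tag{10}$$

Next let $\bar\nu$ be the average of $\nu$ over permutations of the coordinates, and let $\tilde F$ be the first marginal of $\bar\nu$. The symmetrization of $O'$ is $(F')^{\otimes K}$. By (3) and (9), both $\|\bar\nu-(F')^{\otimes K}\|_w$ and $\|\tilde F-F'\|_w$ are at most $C\delta_1$. Telescoping the tensor product gives
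$$\|\bar\nu-\tilde F^{\otimes K}\|_w\le C\delta_1.$$
The measure $\tilde F$ is a linear combination of laws of single order statistics. Its density with respect to $F$ is thus a polynomial in $F(t)$ of degree less than $K$. Both $\bar\nu$ and $\tilde F^{\otimes K}$ lie in $\mathcal V_K(F)$, and Lemma 1 gives $|\bar\nu-\tilde F^{\otimes K}|\le C\delta_1$.

Now $S\nu=S\bar\nu$, and $S\tilde F^{\otimes K}$ is carried by $D$ because $\tilde F$ is nonatomic. With (10), this bounds the variation of $\nu$ outside the open set $D$ by $C\delta_2$. Among the measures $b^*O$, only $O$ itself charges $D$. So the restriction of $\nu$ to $D$ is a multiple of $O$. Since $\nu$ has mass one, $|\nu-O|\le C\delta_2$. By (9),
$$\|O-O'\|_w\le C\delta_2.$$

*Step 4: conclusion.* By (3), $\|M_\eta-M'_\eta\|_w\le C\delta_2$ whenever $K_\eta\le K$. Hence
$$\Big\|\sum_\eta(\pi_\eta-\pi''_\eta)M_\eta\Big\|_w\le C\delta_2.$$
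The measure on the left lies in $\mathcal V_p(F)$ and has total variation $\|\pi-\pi''\|_1$. Lemma 1 and Step 1 give $\|\pi-\pi'\|_1\le C\delta_2$. It follows that $\|\pi_\eta M_\eta-\pi'_\eta M'_\eta\|_w\le C\delta_2$ for every $\eta$, including those with $K_\eta>K$, for which $\pi_\eta=0$.

Apply (5) and Lemma 2. Each of the three forms of $r$ is preserved, with a change of exponent, under composition with itself and multiplication by powers of $\log(1/\varepsilon)$. ∎

## Appendix B: Proof of Theorem 3

The density estimate is handled by a standard entropy argument [Wong and Shen (1995), Ghosal and van der Vaart (2001)].

The noise and $F$ have exponential moments. Hence there is a cube $B$ of side $C\log G$ with $P(Y\notin B)\le G^{-2}$, uniformly over the parameters. Write $|B|$ for its volume.

Every candidate density $f'$ extends analytically to $\max_j|\operatorname{Im}y_j|\le1$, with a bound that is uniform over mixing distributions and over $\alpha$ in a compact interval. Approximate $f'$ by Taylor polynomials of degree $O(\log G)$ on $O(|B|)$ small cubes, and round the coefficients. This produces a set $\mathcal U$ of functions with $\log|\mathcal U|\le(\log G)^C$, such that every $f'$ satisfies $f'\le u\le f'+G^{-2}$ on $B$ for some $u\in\mathcal U$.

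By Markov's inequality and a union bound, the following holds with probability at least $1-2/G$. All the $Y_g$ lie in $B$, and
$$\prod_g\sqrt{u(Y_g)/f(Y_g)}\le G|\mathcal U|\Big(\int_B\sqrt{uf}\Big)^G\quad\text{for all }u\in\mathcal U.$$
Put $H^2(f,f')=1-\int\sqrt{ff'}$. For the function $u$ associated with $f'$, one has $\int_B\sqrt{uf}\le1-H^2(f,f')+|B|^{1/2}/G$. Therefore, simultaneously for all $f'$,
$$\sum_g\log\frac{f'(Y_g)}{f(Y_g)}\le-2GH^2(f,f')+(\log G)^C.\tag{11}$$
If $\alpha$ is known, the left side is at least $-1$ at the estimator. Thus $\|\hat f-f\|_1\le2\sqrt2\,H(f,\hat f)\le G^{-1/2}(\log G)^C$.

If $\alpha$ is unknown, the likelihood has a second factor, from the within-group proportions. These are Dirichlet vectors independent of $Y$, and they form a nondegenerate exponential family in $\alpha$. On a compact interval, their log likelihood ratio at $\alpha'$ is at most
$$O_P(\sqrt G)\,|\alpha'-\alpha|-cG(\alpha'-\alpha)^2\le O_P(1)-\tfrac c2G(\alpha'-\alpha)^2.$$
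Adding this to (11) shows that $\|\hat f-f\|_1+|\hat\alpha-\alpha|=O_P\{G^{-1/2}(\log G)^C\}$. The noise density is Lipschitz in $\alpha$ in both the $L^1$ and supremum norms. So $\hat\alpha$ can be replaced by $\alpha$, before and after applying Theorem 2, at a cost of the same order.

Theorem 2 now bounds $\|\hat\pi-\pi\|_1$ and $\Delta=\sup_y\sum_\eta|\hat\pi_\eta\hat f_\eta-\pi_\eta f_\eta|$ at the stated rates. Since $e(y)\le\min\{2,2\Delta/f(y)\}$, one has $L\le2\Delta|B|+2G^{-2}$. When all observations lie in $B$,
$$L_G\le\frac{2\Delta}{G}\sum_g\frac{1(Y_g\in B)}{f(Y_g)}=\Delta\,O_P(|B|),$$
because each summand has mean $|B|$. The factor $|B|$ is of order $(\log G)^p$ and is absorbed in the rates. ∎

## Appendix C: Proof of Theorem 4

Each part uses Le Cam's two-point argument. If the total variation distance between two laws of the sample tends to zero, then under one of them any estimator errs by at least half the separation of the targets, with probability at least $1/2-o(1)$. By sufficiency, only the $Y_g$ need be considered.

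### C.1. Periodic perturbations

Let $k_a(t)=\exp(-at-e^{-t})/\Gamma(a)$. This density is analytic and bounded on $|\operatorname{Im}t|\le1$, with bounded $L^1$ norms on the horizontal lines in that strip. The conjugate density $f_0$ is a translate of $k_{\alpha_0}$.

Suppose that the $n$ block means of $\eta$ were independent draws from $F_0$, without ordering. Let $q_\eta$ be the resulting density of $Y$. Given $Y=y$, the block means would be independent with densities $k_{a_i}(t-\xi_i)$, where only the locations $\xi_i$ depend on $y$. Consequently, if $dF=v\,dF_0/Z$ with $Z=\int v\,dF_0$, then
$$f_\eta(y)=\frac{n!\,q_\eta(y)}{Z^n}\int_{t_1<\dots<t_n}\prod_iv(t_i)\,k_{a_i}(t_i-\xi_i)\,dt.\tag{12}$$

**Lemma 4.** *Let $|\Phi|\le C$ on $\mathbb R^n$, and suppose that $s\mapsto\Phi(t+s\mathbf 1)$ has period $2\varpi/\omega$ for every $t$, where $\omega\ge1$. Let $\bar\Phi(t)$ be its average over a period. Uniformly in $\xi$,*
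$$\int(\Phi-\bar\Phi)(t)\prod_ik_{a_i}(t_i-\xi_i)\,dt=O(e^{-\omega}).$$

*Proof.* The function $I(s)=\int\Phi(t)\prod_ik_{a_i}(t_i-\xi_i-s)\,dt$ has period $2\varpi/\omega$. It is analytic and uniformly bounded on $|\operatorname{Im}s|\le1$, so its $l$th Fourier coefficient is $O(e^{-|l|\omega})$. The integral in the lemma is $I(0)$ minus the zeroth coefficient. ∎

In particular, suppose that $v$ is bounded and has period $2\varpi/\omega$ and average one. Then $Z$ and every integral $\int v(t)k_a(t-\xi)\,dt$ equal $1+O(e^{-\omega})$.

### C.2. Parts (i) and (ii)

Take $\omega=2\log G$ and $v_\pm(t)=1\pm\frac14\cos\omega t$. For large $G$, the corresponding distributions $F_\pm$ lie in $\mathcal N(F_0)$. Two integrations by parts give, uniformly in $t$,
$$F_+(t)-F_-(t)=\frac{f_0(t)\sin\omega t}{2\omega}+O(\omega^{-2}).\tag{13}$$
Also $F_++F_--2F_0=O(e^{-\omega})$ uniformly.

The functions $v_+$ and $v_-$ are translates of one another. The ordering constraint in (12) is invariant under a common translation. Lemma 4 therefore shows that the two mixture densities differ by $O(G^{-2})$ in $L^1$, for every $\pi$. By (13), $\sup_t|F_+-F_-|\ge c/\omega$. This proves (i).

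Now let $\pi$ be order-blind. Summing (12) over the orders of a partition removes the constraint and leaves a product of single integrals. Hence the mixture densities under $F_+$, $F_-$ and $F_0$ are all within $O(G^{-2})$ in $L^1$.

Choose groups $i,j$ that are untied with probability $q>0$. Given that they are untied, their log means are independent with law $F$. Let $h(y)=1/(1+e^{-y})$ and $\tilde h(t)=Eh(t+\epsilon_i)$, so that $\tilde h'>0$. Then
$$J(F):=\sum_{\eta:\,\eta(i)<\eta(j)}\pi_\eta\int h(y_i)f_\eta(y)\,dy=q\int\tilde h\,(1-F)\,dF=\frac q2\int\tilde h'\,(1-F)^2\,dt.$$
By (13),
$$J(F_+)+J(F_-)-2J(F_0)=\frac q4\int\tilde h'\,(F_+-F_-)^2\,dt+O(e^{-\omega})\ge c\,\omega^{-2}.$$
Thus $F_0$ and one of $F_\pm$ form a pair for which $\sum_\eta\pi_\eta\|f_\eta-f'_\eta\|_1\ge c\,\omega^{-2}$.

The loss can be written $L=\sum_\eta\|\hat P(\eta\mid\cdot)f-\pi_\eta f_\eta\|_1$. For any estimated probability vector $\hat P$, the two losses therefore sum to at least $c\,\omega^{-2}-\|f-f'\|_1$. This proves (ii).

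### C.3. Part (iii)

The construction needs a combination of high frequencies that acts on odd analytic functions like integration over a long interval.

**Lemma 5.** *For large $n$, put $\omega=e^{n^2}$ and $R=(\log n)/\varpi$. There are real numbers $c_1,\dots,c_n$ with $|c_l|\le e^{3n^3}$ such that*
$$\int_0^\infty U(x)\sum_{l=1}^nc_l\cos(l\omega x)\,dx=\int_0^RU(x)\,dx+O(1/n).$$
*This holds uniformly over odd functions $U$ that are analytic on $|\operatorname{Im}x|\le1$, with supremum and horizontal $L^1$ norms at most one there.*

*Proof.* The map $z=\tanh(\varpi x/4)$ takes the open strip onto the unit disc. Hence $U(x)=\sum_{j\text{ odd}}u_jz^j$ with $|u_j|\le1$. For $0\le x\le R$ one has $1-z\ge n^{-1/2}$, so dropping the terms with $j\ge2n$ costs at most $\sqrt n\,e^{-2\sqrt n}$.

On $|z|=1/2$ the inverse map has modulus less than one. By Cauchy's estimate, $u_j$ is a combination of the odd derivatives of $U$ at zero, up to order $j$, with real coefficients of modulus at most $2^j$. Integration gives
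$$\int_0^RU(x)\,dx=\sum_{k=1}^n\beta_kU^{(2k-1)}(0)+O(1/n),\qquad|\beta_k|\le5^n,$$
where the $\beta_k$ do not depend on $U$.

For $\zeta>0$, repeated integration by parts and Cauchy's estimates give
$$\Big|\int_0^\infty U(x)\cos(\zeta x)\,dx-\sum_{k=1}^n(-1)^k\zeta^{-2k}U^{(2k-1)}(0)\Big|\le2(2n+2)!\,\zeta^{-2n-2}.$$
Choose the $c_l$ to solve $\sum_lc_l(l\omega)^{-2k}=(-1)^k\beta_k$ for $k=1,\dots,n$. The nodes $l^{-2}$ are at least $n^{-4}$ apart and away from zero. By Lagrange interpolation, the inverse of the matrix $(l^{-2k})$ has entries of modulus at most $2^nn^{4n}$. Thus $|c_l|\le n^{Cn}\omega^{2n}\le e^{3n^3}$. The remainders contribute at most $n^{Cn}\omega^{-2}=O(1/n)$ in total. ∎

Let $\pi_0,\pi_+,\pi_-$ be the weights of the null structure and the two orders at the center of $\Pi$. Put $\sigma=\pi_++\pi_-$ and $\delta=\pi_+-\pi_-\ne0$. The untied part of the law of the two block means is
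$$\{\sigma+\delta\operatorname{sign}(t_2-t_1)\}\,F(dt_1)F(dt_2).$$

Take $n=\lfloor(\log G)^{1/4}\rfloor$, with $\omega$, $R$ and $c_l$ from Lemma 5. Put $\Delta=n^\gamma/\sqrt G$, for a small $\gamma>0$ to be chosen. Keeping $\pi_0$ fixed, compare $(\delta,F)$ with $(\delta+\Delta,F')$. The distributions $F,F'$ are obtained from $F_0$ through the factors
$$v(t)=1+\sum_{l=1}^nb_l\cos(l\omega t),\qquad v'(t)=1+\sum_{l=1}^nb'_l\cos(l\omega t).$$
For each $l$, set one of $b_l,b'_l$ to zero and choose the other so that
$$\tfrac12\{\delta b_l^2-(\delta+\Delta)(b'_l)^2\}=\Delta c_l.\tag{14}$$
This is possible for large $G$, because $\delta$ and $\delta+\Delta$ have the same sign. Moreover $\sum_l(|b_l|+|b'_l|)\le Cn(\Delta e^{3n^3})^{1/2}\to0$. Both parameter pairs therefore lie in $\Pi\times\mathcal N(F_0)$ eventually.

Let $q_0$ be the density of $Y$ under the null structure and $F_0$. Let $q$ be its density when the two block means are independent draws from $F_0$. In the latter model, let $k_y$ be the posterior density of $t_2-t_1$, and put $U_y(x)=k_y(x)-k_y(-x)$. The density $k_y$ is a translate of one fixed convolution. Hence $U_y$ satisfies the conditions of Lemma 5 up to a constant factor, uniformly in $y$.

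The average of $v(t_1)v(t_2)$ over common translations is $1+\frac12\sum_lb_l^2\cos\{l\omega(t_2-t_1)\}$. Lemma 4 and (14) give
$$f(y)-f'(y)=\Delta\,q(y)\int_0^\infty\Big\{\sum_lc_l\cos(l\omega x)-1\Big\}U_y(x)\,dx+O(e^{-\omega})\{q(y)+\pi_0q_0(y)\}.$$
By Lemma 5, the integral equals $-\int_R^\infty U_y+O(1/n)$. The quantity $|\int_R^\infty U_y|$ is at most the posterior probability that $|t_2-t_1|>R$. Integrating its square against $q$ gives at most the prior probability of that event, which is $O(e^{-cR})=O(n^{-c'})$ for some $c'\in(0,2)$.

Since $\pi_\pm>0$ and $F\ge F_0/2$, one has $f\ge c(q+\pi_0q_0)$. Consequently,
$$G\int\frac{(f-f')^2}{f}\le CG\Delta^2n^{-c'}+CGe^{-2\omega}.$$
With $\gamma=c'/4$, the right side tends to zero, and so does the total variation distance between the two laws of the sample. The proportions differ in $\ell^1$ norm by $\Delta$, which is of order $G^{-1/2}(\log G)^{c'/16}$. This proves (iii). ∎
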